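# Selective p-Values for Bernoulli Scan Statistics: Hard in the Worst Case, Approximable for Null-Typical Hotspots on Every ZDD

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial scan reports a hotspot, i.e., a feasible set with the largest observed sum. Its selective p-value conditions on the selection of that hotspot, an event that can be exponentially unlikely. We ask whether this p-value can be approximated efficiently for the hotspots that are actually selected. We assume that the observations are independent Bernoulli variables, the feasible sets are given by a zero-suppressed binary decision diagram (ZDD) with $d$ arcs, and ties are broken lexicographically. First, we prove that it is NP-hard in the worst case to distinguish a p-value below 0.01 from one above 0.99. Then, we prove that on every ZDD the hard hotspots are rare under the null hypothesis. A particle algorithm with $N\ge d$ particles returns a p-value that is valid conditionally on each hotspot and has mean squared error at most $32d/N$ under the null. For arbitrary data, a randomized algorithm, polynomial in $d$, $1/\varepsilon$, and $1/\delta$, with high probability either finds the p-value within $\varepsilon$ or correctly reports that the hotspot lies in a fixed family of null probability at most $\delta$. If one conditions only on the hotspot being a maximizer, the resulting quantity can be invalid as a p-value and is hard to approximate even on null data.

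## 1 Introduction

### Background and Motivation

Let $V=\{1,\dots,n\}$, and let $\mathcal F\subseteq 2^V$ be a family of feasible sets, such as the connected regions of a map. Under the null hypothesis $P$, the observations $X_i\in\{0,1\}$ are independent with $P(X_i=1)=p_i$. Write $X(S)=\sum_{i\in S}X_i$. The scan statistic is $K=\max_{S\in\mathcal F}X(S)$, and the *hotspot* $\hat H$ is a set that attains it. Between two tied sets, we prefer the one that omits the smallest element of their symmetric difference.

Since the hotspot is chosen from the data, a test about it must account for the choice. The *selective p-value* does so by conditioning:

$$s(H,k)=P\big(X(H)\ge k \,\big|\, \hat H=H\big). \tag{1}$$

It is *selectively valid*: $P(s(\hat H,K)\le\alpha\mid \hat H=H)\le\alpha$ for every $\alpha$ and every $H$ that is selected with positive probability.

The ordinary p-value $P(K\ge k)$ is easily estimated to additive error by simulation. This fails for Eq. (1). The mean number of null draws needed to reproduce the observed hotspot equals the number of selectable sets, which can be exponential in $n$.

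[Ishihata and Maehara, 2019] proposed representing $\mathcal F$ by a ZDD. They proved that computing $P(K\ge k)$ exactly is #P-hard, and gave exact algorithms for it and for

$$s^\circ(H,k)=P\Big(X(H)\ge k \,\Big|\, H\in\operatorname*{argmax}_{S\in\mathcal F}X(S)\Big). \tag{2}$$

However, their algorithms build auxiliary diagrams with no polynomial size bound, and are aimed at about 50 variables. [Fithian *et al.*, 2014] developed the theory of conditional selective tests, with a scan statistic as an example; however, those tests require access to the conditional distribution. [Lee *et al.*, 2016] and, for selection by dynamic programming, [Duy *et al.*, 2020] obtained computable selective p-values; however, they assume Gaussian noise and further condition on all but one direction of the data. [Besag and Clifford, 1989] showed how to obtain valid p-values from a Markov chain that has not mixed; however, these need not be close to the exact p-value. To our knowledge, no polynomial-time accuracy guarantee for Eq. (1) on general ZDDs is known.

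### Problem Formulation and Our Contribution

**Problem 1** (Selective Bernoulli Scan Statistics). The input is a ZDD $\mathcal D$ for $\mathcal F$ with $d$ arcs, rational probabilities $p_i\in[0,1]$, a set $H$ with $P(\hat H=H)>0$, and an integer $k$. Approximate $s(H,k)$.

The analyst may choose any $\mathcal D$, but $H$ is chosen by the data. We therefore ask whether a ZDD can make its own typical hotspots hard. Our answer is that it cannot, provided the tie-breaking rule is part of the conditioning.

1. Problem 1 is NP-hard in the worst case, even for fair coins. Eq. (2) can be invalid as a p-value, and it cannot be approximated in polynomial time even on null data unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Section 3).
2. For every ZDD and $N\ge d$, a randomized $O(Nnd)$-time algorithm returns a selectively valid p-value. Under the null, its mean squared distance from $s(\hat H,K)$ is at most $32d/N$ (Section 4.3).
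3. For every input, a randomized algorithm, polynomial in $d$, $1/\varepsilon$, and $1/\delta$, with high probability either approximates $s(H,k)$ within $\varepsilon$ or correctly reports that $H$ lies in a fixed family of null probability at most $\delta$ (Section 4.4). In the second case, the location of the hotspot is itself evidence against the null.

The sampler is a standard particle method of the "go with the winners" type [Aldous and Vazirani, 1994], and such methods can have exponentially large relative variance. Our main technical contribution is a *sum rule* (Section 4.1). It bounds this variance, averaged over the selected hotspot, in terms of $d$ alone. No assumption on mixing or on the width of the diagram is needed. Our second contribution is a way to certify the variance for the hotspot at hand.

## 2 Preliminaries — ZDD and Best Paths

A ZDD [Minato, 1993] is a directed acyclic graph with a root and terminals $\top$ and $\bot$. Every other node $u$ has a label $\mathrm{lab}(u)\in V$, an outgoing 0-arc, and an outgoing 1-arc. Labels increase along arcs. A path from the root to $\top$ represents the set of labels at which it takes the 1-arc. This is a bijection between such paths and $\mathcal F$, and we identify a feasible set with its path.

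We delete $\bot$ and its incoming arcs, let $d$ be the number of remaining arcs, and put $\mathrm{lab}(\top)=n+1$. We assume $|\mathcal F|\ge2$ and discard the elements that lie in no feasible set, so $n\le d$. Running times count Bernoulli draws and arithmetic operations; all numbers have polynomial bit length.

The *score* of a path is the sum of $X_{\mathrm{lab}(u)}$ over the nodes $u$ that it leaves by a 1-arc. Of two paths with the same endpoints, the one with the higher score is better. If the scores are equal, the better one takes the 0-arc at the first node where they part. This is a total order. The best path between two given nodes is found in $O(d)$ time by dynamic programming, and the best path from the root to $\top$ is $\hat H$.

For any path $\pi$, let $E(\pi)$ be the event that $\pi$ is the best path between its own endpoints, and let $Z(\pi)=P(E(\pi))$. A path without arcs has $Z=1$, and $Z(H)=P(\hat H=H)$ for $H\in\mathcal F$.

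**Lemma 2.** Let $\pi$ be a path from $u$ to $v$.

1. $E(\pi)$ depends only on the $X_i$ with $\mathrm{lab}(u)\le i<\mathrm{lab}(v)$.
2. $E(\pi)\subseteq E(\pi')$ for every subpath $\pi'$ of $\pi$.
3. The values $Z(\cdot)$ of all paths from $u$ to $v$ sum to one.

*Proof.* The first claim holds because labels increase along arcs. For the second, replacing $\pi'$ by a better path with the same endpoints would improve $\pi$. For the third, exactly one path from $u$ to $v$ is best for each realization of $X$. $\square$

## 3 Hardness of the Problem

We first explain why ties cannot be ignored.

**Proposition 3.** For every $\ell\ge1$, there is a ZDD with $3\ell$ arcs such that, for fair coins, the following has null probability at least $1-e^{-\ell/288}$: every maximizer $H$ satisfies $s^\circ(H,K)\le e^{-\ell/288}$.

*Proof.* Let $\mathcal F$ consist of the sets that take one element from each of $\ell$ consecutive pairs. Then $K\sim\mathrm{Bin}(\ell,3/4)$. A fixed $H$ is a maximizer if and only if no pair has value 0 in $H$ and value 1 outside $H$. Given this event, $X(H)\sim\mathrm{Bin}(\ell,2/3)$. Apply Hoeffding's inequality to both distributions at $17\ell/24$. $\square$

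Thus, a test based on Eq. (2) can reject a true null with probability tending to one. The next theorem gives the computational obstacles.

**Theorem 4.**

1. Even if all $p_i=1/2$, it is NP-hard to distinguish $s(H,k)\le0.01$ from $s(H,k)\ge0.99$.
2. Suppose that a randomized polynomial-time algorithm receives $\mathcal D$, a common probability $p$, and a null observation $X$. Suppose that for all $\mathcal D$ and $p$ it estimates $s^\circ(\hat H,K)$ within $1/3$, with probability at least $3/4$ over $X$ and its coins. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* We reduce from deciding whether a graph $G_0$ on $\nu_0\ge7$ vertices has an independent set of size $r$, where $1\le r\le\nu_0$. We use the usual amplification, in the style of [Jerrum *et al.*, 1986]. Replace each vertex by $c=3\nu_0+2$ nonadjacent copies and each edge by a complete bipartite graph. Call the result $G$, and let $\nu=c\nu_0$.

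Let $M\ge2$ be an integer, and give all elements probability $p=1/M$. Put $q=1-p$, and let $g$ be the largest integer with $q^g\ge p$. Define

$$\lambda=q^g/p\in[1,2),\qquad \Lambda=(1+\lambda)^c-1\ge2^{3\nu_0+1}.$$

Let $t$ be the least integer with $q^t\Lambda^r\le2^{\nu_0+1}$. Then $t\ge1$ and $q^t\Lambda^r>2^{\nu_0}$. Both $g$ and $t$ are polynomially bounded in $M$ and $\nu_0$.

The ground set consists, in this order, of a pool $O_1$ of size $t$, a pool $O_2$ of size $2M\nu$, and a group of $g$ elements for each vertex of $G$. A *transversal* takes one element from each group. The feasible sets are

- the transversals;
- the transversals with one element replaced by an element of $O_1$;
- the transversals with the two elements at the ends of an edge of $G$ replaced by one element of $O_2$.

To recognize these sets while reading the elements in order, it suffices to remember which pool has been used, whether the current group has been used, and the at most two groups skipped so far. Hence the ZDD has $O(\nu^2)$ nodes per element and can be built in polynomial time.

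Fix a transversal $H$, and let $J$ be the set of vertices whose element in $H$ has value 0. Then $H$ is a maximizer if and only if all of the following hold:

- all groups in $J$ are entirely zero;
- $J=\emptyset$ or $O_1$ is entirely zero;
- $J$ is independent or $O_2$ is entirely zero.

The probability of a given $J$ together with the first condition is $p^{\nu-|J|}q^{g|J|}=p^\nu\lambda^{|J|}$. Since $X(H)\ge\nu$ means $J=\emptyset$,

$$s^\circ(H,\nu)=\frac1{1+q^tW},\qquad W=\sum_{\substack{J\ne\emptyset\\ \text{independent}}}\lambda^{|J|}+q^{2M\nu}\sum_{J\text{ not independent}}\lambda^{|J|}. \tag{3}$$

The second term of $W$ is at most $e^{-2\nu}3^\nu\le1$. The first term is $\sum\Lambda^{|J_0|}$, taken over the nonempty independent sets $J_0$ of $G_0$. On a yes-instance, $W\ge\Lambda^r$, so $s^\circ(H,\nu)\le2^{-\nu_0}$. On a no-instance, $W\le2^{\nu_0}\Lambda^{r-1}$, so $q^tW\le2^{2\nu_0+1}/\Lambda\le2^{-\nu_0}$ and $s^\circ(H,\nu)\ge1-2^{-\nu_0}$.

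For the first claim, take $M=2$. Then $g=1$, so there is only one transversal $H$. It wins every tie because the pools come first in the order. Therefore $s(H,\nu)=s^\circ(H,\nu)$.

For the second claim, take $M=100\nu$ and sample $X$ from the null. With probability at least $1-\nu q^g\ge0.98$, every group contains a 1. In that case, $\hat H$ is a transversal and $K=\nu$. Comparing the estimate with $1/2$ then decides the instance with overall probability at least $0.73$. $\square$

## 4 Particle Algorithm

In this section, we show that Eq. (1) admits the kind of algorithm that Theorem 4 excludes for Eq. (2).

### 4.1 Sum Rule

Deleting a set $A$ of arcs from a path $\pi$ leaves $|A|+1$ subpaths, some possibly without arcs. We call them the *pieces* of $\pi-A$. For $\theta\ge0$, define

$$T_\theta(\pi)=\sum_{A\subseteq\mathrm{arcs}(\pi)}\theta^{|A|}\prod_{\sigma\text{ piece of }\pi-A}Z(\sigma),\qquad R_\theta(\pi)=T_\theta(\pi)-Z(\pi). \tag{4}$$

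We will see that $R_{1/N}(H)/Z(H)$ bounds the relative variance of the algorithm with $N$ particles. This ratio can be huge for a particular $H$. Its null expectation, however, is at most $\sum_HR_{1/N}(H)$.

**Lemma 5** (Sum rule). For every ZDD and all probabilities $p_i$,

$$\sum_{H\in\mathcal F}R_\theta(H)\le(1+\theta)^d-1.$$

In particular, the sum is at most $2\theta d$ if $\theta d\le1$.

*Proof.* Exchange the sums over $H$ and $A$. Fix a nonempty set $A$ of arcs that lies on some path from the root to $\top$. The labels determine the order of these arcs. A path containing $A$ is specified by freely choosing a piece for each of the $|A|+1$ gaps, and the endpoints of each gap are fixed by $A$. Hence $\sum_{H\supseteq A}\prod_\sigma Z(\sigma)$ factors into $|A|+1$ sums, each equal to one by Lemma 2. So $A$ contributes exactly $\theta^{|A|}$. All other nonempty sets contribute zero. The last claim follows from $e^x-1\le2x$ on $[0,1]$. $\square$

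### 4.2 Sampling along the Hotspot

Fix a path $\pi$ with nodes $u_0,\dots,u_m$, and let $\pi[a,b]$ be its subpath from $u_a$ to $u_b$. We abbreviate $Z_{ab}=Z(\pi[a,b])$, and define $T_{ab}$ and $R_{ab}$ similarly with $\theta=1/N$. Classifying the sets $A$ in Eq. (4) by their last arc gives

$$R_{ab}=\frac1N\sum_{l=a+1}^bT_{a,l-1}Z_{lb}. \tag{5}$$

The $j$-th *block* consists of the variables $X_i$ with $\mathrm{lab}(u_{j-1})\le i<\mathrm{lab}(u_j)$. By Lemma 2, we may regard $E_j=E(\pi[0,j])$ as a set of assignments to the first $j$ blocks, and each member of $E_j$ extends a member of $E_{j-1}$. Algorithm 1 grows such assignments one block at a time.

**Algorithm 1** Particle sampling along $\pi$

1. Let $L_0$ be the list containing only the empty assignment, and let $\hat Z_0=1$.
2. For $j=1,\dots,m$:
   - Generate $N$ particles independently. For each, choose a uniform parent from $L_{j-1}$ and extend it by a fresh null draw of block $j$.
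   - Let $L_j$ be the list of the particles that lie in $E_j$.
   - Set $\hat Z_j=\hat Z_{j-1}|L_j|/N$.

If a list is empty, all later lists are empty and all later estimates are zero. The running time is $O(Nnd)$.

Let $\mu_j$ be the measure that gives mass $\hat Z_{j-1}/N$ to each entry of $L_j$, and let $\mu_0$ give mass one to the empty assignment. The total mass of $\mu_j$ is $\hat Z_j$. The next proof uses the coalescence expansion of the second moment, as in [Cérou *et al.*, 2011], and bounds its terms by Lemma 2.

**Lemma 6.** For every $j$ and every $C\subseteq E_j$,

$$\mathbb E\,\mu_j(C)=P(C),\qquad \operatorname{Var}\mu_j(C)\le P(C)\,R_{0j}.$$

*Proof.* We write $P(x)$ for the null probability of a partial assignment $x$. Let $x,y\in E_j$, and split $x=(x',x'')$, where $x''$ is block $j$. Put $\xi(x)=\mu_{j-1}(x')P(x'')$. Given the earlier steps, the new particles are independent with law $\xi/\hat Z_{j-1}$. Hence

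$$\mathbb E[\mu_j(x)\mid\text{past}]=\xi(x),$$

$$\mathbb E[\mu_j(x)\mu_j(y)\mid\text{past}]=\Big(1-\frac1N\Big)\xi(x)\xi(y)+\frac{\mathbf 1[x=y]}{N}\hat Z_{j-1}\xi(x). \tag{6}$$

Both identities also hold when $\hat Z_{j-1}=0$. The first gives $\mathbb E\mu_j(x)=P(x)$ by induction.

Let $x_{\le l}$ and $x_{>l}$ denote the restrictions of $x$ to the blocks up to $l$ and after $l$. We prove by induction on $j$ that, for $x,y\in E_j$,

$$\mathbb E[\mu_j(x)\mu_j(y)]\le P(x)\Big(P(y)+\frac1N\sum_{l=1}^jT_{0,l-1}\,\mathbf 1[y_{\le l}=x_{\le l}]\,P(y_{>l})\Big), \tag{7}$$

$$\mathbb E[\mu_j(x)\hat Z_j]\le P(x)\,T_{0j}. \tag{8}$$

Both are trivial for $j=0$. For $j\ge1$, take expectations in Eq. (6). Eq. (7) for $j-1$ bounds the first term and yields all terms of Eq. (7) except $l=j$. Eq. (8) for $j-1$ bounds the second term and yields the term $l=j$.

If $y\in E_j$, then $y_{>l}$ satisfies $E(\pi[l,j])$ by Lemma 2. Thus, for every $x$,

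$$\sum_{y\in E_j}\mathbf 1[y_{\le l}=x_{\le l}]\,P(y_{>l})\le Z_{lj}.$$

Summing Eq. (7) over $y\in E_j$ and using Eq. (5) proves Eq. (8), which completes the induction. Summing it instead over $x,y\in C$ gives $\mathbb E\mu_j(C)^2\le P(C)(P(C)+R_{0j})$. $\square$

### 4.3 A Valid Selective p-Value

Let $x$ be the observation, $H$ its hotspot, and $k=x(H)$. We run Algorithm 1 along $H$ with one change. At step $j$, one of the $N$ positions is chosen uniformly and receives $x_{\le j}$. Its parent is the particle planted in this way at the previous step. The planted particle always survives. We output

$$\hat s=\frac{\#\{y\in L_m: y(H)\ge k\}}{|L_m|}.$$

This planting is the conditional particle filter of [Andrieu *et al.*, 2010]. The idea of securing validity by including the observation among the samples appears in [Besag and Clifford, 1989; Harrison, 2012]. The new part of the following theorem is the accuracy bound.

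**Theorem 7.** Fix any ZDD and any probabilities $p_i$, and draw the observation from the null. The value $\hat s$ is computed in $O(Nnd)$ time and has the following properties.

1. $\Pr(\hat s\le\alpha\mid\hat H=H)\le\alpha$ for all $N\ge1$, all $\alpha\in[0,1]$, and all $H$ with $Z(H)>0$.
2. $\mathbb E\big(\hat s-s(\hat H,K)\big)^2\le32d/N$ for all $N\ge d$.

*Proof.* Condition on $\hat H=H$, and write $Z=Z(H)$ and $R=R_{1/N}(H)$. Let $\omega$ record all particles and their parents, and let $\Pi(\omega)$ be its probability under the unmodified Algorithm 1.

Consider $\omega$ and an entry $i$ of $L_m$. If $i$ is the planted entry, its ancestry determines $x$ and all planted positions. The unmodified algorithm generates this line of ancestors with probability $P(x)/\prod_{j=1}^m|L_{j-1}|$. In the modified algorithm, this factor is replaced by $(P(x)/Z)N^{-m}$. Therefore $(\omega,i)$ has probability

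$$\Pi(\omega)\,\frac{\prod_{j=1}^m|L_{j-1}|}{ZN^m}=\Pi(\omega)\,\frac{\hat Z_m}{Z}\,\frac1{|L_m|}. \tag{9}$$

Given $\omega$, the planted entry is thus uniform in $L_m$. At most a fraction $\alpha$ of the entries would give $\hat s\le\alpha$. This proves the first claim.

For the second claim, consider an unmodified run, and put $z=\hat Z_m/Z$. For $l=0,\dots,n$, let $f_l$ be the fraction of entries of $L_m$ with $y(H)=l$, and let $g_l=P(X(H)=l\mid\hat H=H)$. Put $D_l=\sum_{l'\ge l}(f_{l'}-g_{l'})$. Runs with $z=0$ have weight zero in Eq. (9) and can be ignored. By that equation,

$$\mathbb E\big[(\hat s-s(H,K))^2\mid\hat H=H\big]=\mathbb E_\Pi\Big[z\sum_lf_lD_l^2\Big]. \tag{10}$$

We replace the random weights $f_l$ by the fixed weights $g_l$. Put $Q_l=D_l^2+D_lD_{l+1}+D_{l+1}^2$. Since $D_0=D_{n+1}=0$,

$$\sum_l(f_l-g_l)Q_l=\sum_l(D_l^3-D_{l+1}^3)=0.$$

Also, $\frac34D_l^2\le Q_l\le\frac32(D_l^2+D_{l+1}^2)$. Hence

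$$\sum_lf_lD_l^2\le2\sum_lg_l(D_l^2+D_{l+1}^2). \tag{11}$$

Fix $l$, and put $\phi=\sum_{l'\ge l}f_{l'}$ and $\Delta=|z\phi-s(H,l)|+|z-1|$. The identities

$$D_l=(z\phi-s(H,l))+\phi(1-z),\qquad zD_l=(z\phi-s(H,l))+s(H,l)(1-z)$$

show that $zD_l^2\le\Delta^2$. Now $z\phi=\mu_m(C)/Z$ for $C=\{y\in E_m:y(H)\ge l\}$, and $z=\mu_m(E_m)/Z$. By Lemma 6, each of the two terms of $\Delta$ has second moment at most $R/Z$. So $\mathbb E_\Pi[zD_l^2]\le4R/Z$.

By Eq. (11), the quantity in Eq. (10) is at most $16R/Z$. Averaging over $H$ with weights $Z(H)$ gives at most $16\sum_HR_{1/N}(H)$, which is at most $32d/N$ by Lemma 5. $\square$

### 4.4 Certified Approximation for Arbitrary Data

When the null is false, the data may select a hard hotspot. A particle algorithm can then miss most of the conditional distribution without any visible symptom. To detect this, we use the fact that $R_{ab}$ involves only strictly shorter subpaths. Upper confidence bounds can therefore be built from short subpaths to long ones.

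**Algorithm 2** Certified selective p-value

Input: $\mathcal D$, $(p_i)$, $H$ with nodes $u_0,\dots,u_m$, $k$, and $\varepsilon,\delta,\eta\in(0,1)$.

1. Set $\tau=\varepsilon^2/48$ and $N=\lceil864d/(\tau\delta)\rceil$. Let $J$ be the least odd integer that is at least $8\ln((n+1)^2/\eta)$.
2. For each $a<m$, run the unmodified Algorithm 1 along $H[a,m]$ independently $J$ times. For $b>a$, let $\tilde Z_{ab}$ be the median of the estimates of $Z_{ab}$. Set $\tilde Z_{aa}=1$ for all $a\le m$.
3. Let $\tilde C$ be the median of $\mu_m(\{y:y(H)\ge k\})$ over the runs with $a=0$.
4. For $0\le a\le b\le m$, in increasing order of $b-a$, compute
$$B_{ab}=\frac1N\sum_{l=a+1}^bU_{a,l-1}U_{lb},\qquad U_{ab}=2\tilde Z_{ab}+5B_{ab}.$$
5. If $B_{0m}\le\tau\tilde Z_{0m}$, return $\tilde s=\tilde C/\tilde Z_{0m}$ and $\tilde Z=\tilde Z_{0m}$. Otherwise, return "exceptional".

All $U_{ab}$ are positive by induction. Hence $B_{0m}>0$, and Step 5 never divides by zero.

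**Theorem 8.** There is a family $\mathcal E\subseteq\mathcal F$, depending only on $\mathcal D$, $(p_i)$, $\varepsilon$, and $\delta$, such that $P(\hat H\in\mathcal E)\le\delta$ and the following holds. For every $H$ with $Z(H)>0$ and every $k$, Algorithm 2 takes $O(n^2d^2\varepsilon^{-2}\delta^{-1}\log(2n/\eta))$ time. With probability at least $1-\eta$, either

1. it returns estimates with $|\tilde s-s(H,k)|\le\varepsilon\sqrt{s(H,k)}$ and $|\tilde Z-Z(H)|\le\varepsilon Z(H)$, or
2. it returns "exceptional", and $H\in\mathcal E$.

*Proof.* The running time is dominated by at most $nJ$ runs of Algorithm 1. Define

$$\mathcal E=\{H\in\mathcal F:R_{108/N}(H)>\tau Z(H)/4\}. \tag{12}$$

By Lemma 5, $\sum_{H\in\mathcal E}Z(H)\le(4/\tau)\cdot216d/N\le\delta$.

Write $s=s(H,k)$. By Lemma 6 and Chebyshev's inequality, a single run satisfies any given one of the bounds

$$|\tilde Z_{ab}-Z_{ab}|\le2\sqrt{Z_{ab}R_{ab}},\qquad|\tilde C-sZ_{0m}|\le2\sqrt{sZ_{0m}R_{0m}} \tag{13}$$

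with probability at least $3/4$. By Hoeffding's inequality, the median violates it with probability at most $e^{-J/8}$. There are at most $(n+1)^2$ bounds, so all of them hold with probability at least $1-\eta$. Assume that they do. We claim that

$$R_{ab}\le B_{ab}\le R_{108/N}(H[a,b])\quad\text{for all }a\le b. \tag{14}$$

For the left inequality, we prove $R_{ab}\le B_{ab}$ and $T_{ab}\le U_{ab}$ together, by induction on $b-a$. Both are clear for $a=b$. On shorter subpaths we have $Z\le T\le U$, so Eq. (5) gives $R_{ab}\le B_{ab}$. By Eq. (13) and the inequality of arithmetic and geometric means,

$$|\tilde Z_{ab}-Z_{ab}|\le Z_{ab}/2+2B_{ab}. \tag{15}$$

Hence $Z_{ab}\le2\tilde Z_{ab}+4B_{ab}$, and $T_{ab}=Z_{ab}+R_{ab}\le U_{ab}$.

For the right inequality, Eq. (15) also gives $U_{ab}\le3Z_{ab}+9B_{ab}$. Let $T^{(r)}_{ab}$ be the coefficient of $\theta^r$ in $T_\theta(H[a,b])$. Classifying a set of $i+j+1$ arcs by its $(i+1)$-th arc gives

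$$\sum_{l=a+1}^bT^{(i)}_{a,l-1}T^{(j)}_{lb}=T^{(i+j+1)}_{ab}.$$

Let $c_r$ be the Catalan numbers, so $c_0=1$, $c_r=\sum_{i+j=r-1}c_ic_j$, and $c_r\le4^r$. We prove by induction on $b-a$ that

$$B_{ab}\le\frac13\sum_{r\ge1}c_r\Big(\frac{27}N\Big)^rT^{(r)}_{ab},\qquad U_{ab}\le3\sum_{r\ge0}c_r\Big(\frac{27}N\Big)^rT^{(r)}_{ab}.$$

Indeed, the bound on $U$ for shorter subpaths gives

$$B_{ab}\le\frac9N\sum_{i,j\ge0}c_ic_j\Big(\frac{27}N\Big)^{i+j}T^{(i+j+1)}_{ab},$$

which is the bound on $B_{ab}$. The bound on $U_{ab}$ then follows from $U_{ab}\le3Z_{ab}+9B_{ab}$. Since $c_r\le4^r$, Eq. (14) is proved.

We now drop the subscript $0m$. Suppose that the algorithm returns estimates. Then $R\le B\le\tau\tilde Z$, and $Z\le2\tilde Z+4B\le3\tilde Z$. By Eq. (13),

$$|\tilde s-s|\le\frac{|\tilde C-sZ|+s|Z-\tilde Z|}{\tilde Z}\le\frac{4\sqrt{sZR}}{\tilde Z}\le4\sqrt{3\tau s}=\varepsilon\sqrt s.$$

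Similarly, $|\tilde Z-Z|\le2\sqrt{3\tau}\,\tilde Z=\varepsilon\tilde Z/2$. This implies $\tilde Z\le2Z$, and hence $|\tilde Z-Z|\le\varepsilon Z$.

Finally, suppose that $H\notin\mathcal E$. Then $B\le\tau Z/4$ by Eq. (14), and $\tilde Z\ge Z/2-2B\ge Z/4$ by Eq. (15). Thus $B\le\tau\tilde Z$, and the algorithm does not return "exceptional". $\square$

Consider the test that rejects when Algorithm 2 returns "exceptional" or $\tilde s\le\alpha+\varepsilon$. On every observation that the exact selective test rejects at level $\alpha$, this test rejects with probability at least $1-\eta$. So it loses at most $\eta$ in power against any alternative. Its conditional level is at most $\alpha+2\varepsilon+\eta$ for every $H\notin\mathcal E$, and its overall level is at most $\alpha+2\varepsilon+\eta+\delta$.

The factor $1/\delta$ in the running time cannot be replaced by a polynomial in $\log(1/\delta)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For fair coins and $\delta<2^{-n}$, the family $\mathcal E$ contains no selectable set, and Theorem 4 applies.

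### 4.5 Unknown Probabilities outside the Hotspot

One may wish to test only the hotspot and assume nothing about the other probabilities. Let the true law $P'$ be any product of Bernoulli laws with probabilities $p'_i$. Call $H$ *null* if $p'_i=p_i$ for all $i\in H$.

The unknown parameters are removed by also conditioning on the observed values $y$ outside $H$. The resulting p-value is an instance of Problem 1, with $p_i$ replaced by $y_i$ for $i\notin H$. Algorithm 2 applies to it, but the family $\mathcal E$ of Eq. (12) now depends on the data. The bound $\delta$ nevertheless holds.

**Proposition 9.** For every product law $P'$, the $P'$-probability that $\hat H$ is null and belongs to the family $\mathcal E$ of its own instance is at most $\delta$.

*Proof.* Fix a null $H$, and put $\theta=108/N$. Let $Z^y$ and $R^y_\theta$ refer to the instance defined by $H$ and $y$, and let $Z'$ and $R'_\theta$ refer to $P'$. For each subpath $\sigma$ of $H$, we have $Z^y(\sigma)=P'(E(\sigma)\mid y)$. Different pieces in Eq. (4) depend on disjoint variables, so $\mathbb E_yR^y_\theta(H)=R'_\theta(H)$. The contribution of $H$ to the probability in question is therefore

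$$\mathbb E_y\Big[Z^y(H)\,\mathbf 1\big[R^y_\theta(H)>\tau Z^y(H)/4\big]\Big]\le\frac4\tau R'_\theta(H).$$

Sum over the null sets $H$ and apply Lemma 5 to $P'$. $\square$

## 5 Conclusion

We studied the selective p-value of a scan over independent Bernoulli variables whose feasible sets are given by a ZDD. It is NP-hard to approximate in the worst case. With lexicographic tie-breaking, however, a sum rule shows that no ZDD can make its own null-typical hotspots hard. This gives a selectively valid p-value with null mean squared error $O(d/N)$, and a randomized polynomial-time approximation scheme that detects its own exceptional inputs with high probability. If the tie-breaking rule is left out of the conditioning, validity can fail, and approximation is hard even on null data.

Our results are theoretical. We have not implemented the algorithms, and the constants in Algorithm 2 are large and not optimized. We do not know whether the guarantee of Theorem 8 can be achieved deterministically.

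## References

[Aldous and Vazirani, 1994] David Aldous and Umesh Vazirani. "Go with the winners" algorithms. In *Proceedings of the 35th Annual Symposium on Foundations of Computer Science*, pages 492–501, 1994.

[Andrieu *et al.*, 2010] Christophe Andrieu, Arnaud Doucet, and Roman Holenstein. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society, Series B*, 72(3):269–342, 2010.

[Besag and Clifford, 1989] Julian Besag and Peter Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 76(4):633–642, 1989.

[Cérou *et al.*, 2011] Frédéric Cérou, Pierre Del Moral, and Arnaud Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47(3):629–649, 2011.

[Duy *et al.*, 2020] Vo Nguyen Le Duy, Hiroki Toda, Ryota Sugiyama, and Ichiro Takeuchi. Computing valid p-value for optimal changepoint by selective inference using dynamic programming. In *Advances in Neural Information Processing Systems 33*, 2020.

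[Fithian *et al.*, 2014] William Fithian, Dennis Sun, and Jonathan Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.

[Harrison, 2012] Matthew T. Harrison. Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, 99(1):57–69, 2012.

[Ishihata and Maehara, 2019] Masakazu Ishihata and Takanori Maehara. Exact Bernoulli scan statistics using binary decision diagrams. In *Proceedings of the 28th International Joint Conference on Artificial Intelligence*, 2019.

[Jerrum *et al.*, 1986] Mark R. Jerrum, Leslie G. Valiant, and Vijay V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[Lee *et al.*, 2016] Jason D. Lee, Dennis L. Sun, Yuekai Sun, and Jonathan E. Taylor. Exact post-selection inference, with application to the lasso. *The Annals of Statistics*, 44(3):907–927, 2016.

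[Minato, 1993] Shin-ichi Minato. Zero-suppressed BDDs for set manipulation in combinatorial problems. In *Proceedings of the 30th ACM/IEEE Design Automation Conference*, pages 272–277, 1993.
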